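# Weights of Correct Polynomials over Estimation Algorithms: A Sharp Transition at Twice the Degree of Correctness

Claude

*Autonomous unpublished manuscript*

**Abstract**—The size of the coefficients of correct algorithms is studied for regular recognition problems with $q$ test objects and $l$ nonoverlapping classes. The algebraic closure of degree $k$ of the model of estimation algorithms is assumed to be correct, with $k$ and $l$ fixed. The weight of a polynomial in labeling operators is the sum of the absolute values of its coefficients. It is proved that, in the worst case, the weight needed to obtain all estimation matrices with entries in $[-1,1]$ is $\exp\Theta(q^{1/k}\log q)$ in degree $2k-1$, but only $q^{(1/4+o(1))\log_2 q}$ in degree $2k$. Both lower bounds hold even when only a correct classification is required. As a consequence, the least possible eigenvalue of the entrywise square of the Gram matrix of $q$ linearly independent binary vectors is shown to be $q^{-(1/2+o(1))\log_2 q}$.

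**Key words:** algebraic approach, estimation algorithms, correct algorithms, weight of a polynomial, ill-conditioned binary matrices.

## INTRODUCTION

Zhuravlev's algebraic approach [1] builds an error-free classifier as a polynomial in estimation algorithms (EAs). The degree of this polynomial is well understood. D'yakonov [2, 3] showed that the degree $\lfloor\log_2q\rfloor+\lfloor\log_2l\rfloor$ suffices in every regular problem. Maksimov [4] showed that $\lfloor\log_2q\rfloor+1$ suffices for nonoverlapping classes, and he proposed rank conditions for finding the least sufficient degree in a given problem.

A rank condition, however, does not say whether the resulting algorithm can be used. Binary matrices can be exponentially ill-conditioned (Håstad [5], Alon and Vu [6]). A correct polynomial may therefore need huge coefficients, and its terms may have to be evaluated to a correspondingly high precision. Quasi-polynomial coefficients are known to be attainable for interpolation on $q$ Boolean points (Wigderson and Yehudayoff [7]; see also [8, 9]). These results allow a degree of at least $\log_2q$ and do not exploit the fact that a given problem may be solvable in a much smaller degree.

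We ask how far the degree of a correct closure must be raised to get rid of exponential coefficients. For every fixed degree of correctness, the worst-case answer is that it must be exactly doubled. We find the order of the logarithm of the weight just below this threshold, and its exact asymptotics at the threshold. The upper bounds are proved in Sections 2 and 3. The matching constructions and the main result (Theorem 4) are in Section 4.

## 1. STATEMENT OF THE PROBLEM: BASIC DEFINITIONS AND THE WEIGHT OF A POLYNOMIAL

Throughout, $\log$ is to base 2, and $\circ$ is the entrywise product.

A recognition problem $Z$ has training objects $S^1,\dots,S^m$, test objects $S_1,\dots,S_q$ ($q\ge2$), and pairwise disjoint classes $K_1,\dots,K_l$ ($l\ge2$), each containing a training object. Every feature has a semimetric, and $\tilde\rho(S,S')$ is the vector of featurewise distances between two objects. The problem is *regular* if the two samples are disjoint and the $q$ collections $(\tilde\rho(S^1,S_i),\dots,\tilde\rho(S^m,S_i))$ are distinct.

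A training object $S^t\in K_j$ partitions the test sample according to the value of $\tilde\rho(S^t,\cdot)$. Let $\chi\in\{0,1\}^q$ be the indicator of a part, and let $\mathbf e_j$ be the $j$th unit vector in $\mathbb Q^l$. The operators with the estimation matrices
$$\chi\,\mathbf e_j^{\mathrm T}\quad\text{and}\quad\chi\,(\mathbf 1-\mathbf e_j)^{\mathrm T}\tag{1}$$
are called *labeling operators*. With unit normalizations, the matrices (1) have the same linear span as the estimation matrices of the whole EA model (see [3] and [4, Theorem 3]). Hence the algebraic closure $U^k$ of degree $k$ is spanned by the entrywise products of at most $k$ matrices (1). Nothing else about the model will be needed.

Put $N=ql$ and regard estimation matrices as vectors with $N$ positions. Let $\mathcal F_d$ be the set of entrywise products of $d$ labeling matrices, with $\mathcal F_0=\{\mathbf 1\}$. Factors may be repeated, so $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$. All these vectors are binary, and $\mathcal F_k\circ\mathcal F_{k'}=\mathcal F_{k+k'}$.

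**Definition 1.** The closure $U^k$ is *correct* if $\mathcal F_k$ spans $\mathbb Q^N$.

**Remark 1.** We work directly with this definition, because the pairwise rank condition of [4, Theorem 4] is necessary but not sufficient. Indeed, let $q=l=m=3$, and let $S^j\in K_j$ separate $S_j$ from the other two test objects. The indicators supplied by any two classes span $\mathbb Q^3$. Yet the matrix with the columns $\mathbf e_2-\mathbf e_3$, $\mathbf e_3-\mathbf e_1$, $\mathbf e_1-\mathbf e_2$ is orthogonal to all the matrices (1).

**Definition 2.** The *weight* of a polynomial $\sum_{f\in\mathcal F_d}c_ff$ is $\sum|c_f|$. If $U^d$ is correct, $W_d(Z)$ denotes the least number such that every estimation matrix with entries in $[-1,1]$ is given by such a polynomial of weight at most $W_d(Z)$. For $d\ge k$, the maximum of $W_d(Z)$ over the regular problems with $q$ test objects and $l$ nonoverlapping classes in which $U^k$ is correct is denoted by $W_{k,d}(q,l)$.

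A polynomial realizes a classification *with unit gap* if, for every test object, the estimate for its class exceeds all its other estimates by at least 1. Every classification is realized in this way with weight at most $W_d(Z)$. The decisions then survive arbitrary errors smaller than $1/(2W_d(Z))$ in the values of the monomials.

Call a vector $\nu\in\mathbb R^N$ *$d$-bounded* if $|(\nu,f)|\le1$ for all $f\in\mathcal F_d$.

**Lemma 1.** *If $U^d$ is correct, then $W_d(Z)$ is the maximum of $\|\nu\|_1$ over the $d$-bounded vectors.*

**Proof.** By linear programming duality, the least weight of a polynomial with the matrix $\Gamma$ is the maximum of $(\nu,\Gamma)$ over the $d$-bounded $\nu$. Now maximize over $\Gamma$. ∎

## 2. CLOSURES OF DEGREE LESS THAN $2k$

Correctness of $U^k$ forces the closures of lower degree to have a large rank on every set of positions.

**Lemma 2.** *Let $U^k$ be correct and $0\le g\le k$. Then the restriction of $\mathcal F_g$ to any $r\ge1$ positions has rank at least $r^{g/k}$.*

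**Proof.** The case $g=0$ is trivial. Restrict all vectors to the given positions, and order the tuples of labeling matrices of each length lexicographically. Call a tuple *basic* if its product is not a linear combination of the products of the preceding tuples. The number of basic $g$-tuples is the rank in question, and there are $r$ basic $k$-tuples.

Every subtuple of a basic tuple is basic. Otherwise, substituting its expression through preceding tuples would express the whole tuple through preceding ones.

By the Loomis–Whitney inequality [10], any set of $r$ tuples of length $k$ has a projection onto $k-1$ coordinates with at least $r^{(k-1)/k}$ elements. Applying this $k-g$ times proves the lemma. ∎

**Theorem 1.** *If $U^k$ is correct and $k\le d<2k$, then*
$$\log W_d(Z)\le5k\,N^{2-d/k}\log N.$$

**Proof.** Put $g=d-k$ and $\beta=2-d/k\ge1/k$. Let $\nu$ be $d$-bounded, with $|\nu_1|\ge\dots\ge|\nu_N|$. Put $y_j=\max(1,|\nu_j|)$, and $y_j=1$ for $j>N$.

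Fix $r\le N$, put $p=\min(2r,N)$, and restrict all vectors to the first $p$ positions. By correctness, there is a nonsingular $p\times p$ matrix $A$ with rows from $\mathcal F_k$. By Lemma 2, there is an $h\times p$ matrix $B$ with rows from $\mathcal F_g$, where $h\ge r^{g/k}$, that has a nonzero $h\times h$ minor on a set of columns $I\subseteq\{1,\dots,r\}$.

Let $\Delta=\operatorname{diag}(\nu_1,\dots,\nu_p)$. Every entry of $A\Delta B^{\mathrm T}$ is a sum $(\nu,f)$, $f\in\mathcal F_d$, with the terms $j>p$ omitted. Its absolute value is therefore at most $Ny_{2r}$.

Complete $\Delta B^{\mathrm T}$ to a square matrix $C$ by the unit columns with indices outside $I$. A nonzero integer minor is at least 1 in absolute value. Hence Hadamard's inequality gives
$$|\nu_r|^h\le|\det C|\le|\det AC|\le p^{p/2}(Ny_{2r})^h\le N^r(Ny_{2r})^h.$$
It follows that $\log y_r\le\log y_{2r}+2r^\beta\log N$. Summing over $r=1,2,4,\dots$ and using $1-2^{-\beta}\ge1/(2k)$, we get $\log y_1\le4kN^\beta\log N$. Since $\|\nu\|_1\le Ny_1$, Lemma 1 completes the proof. ∎

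## 3. CLOSURE OF DEGREE $2k$

In degree $2k$, both matrices in the preceding proof can be taken nonsingular. The large components of a bounded vector must then be balanced by about as many components that are only polynomially smaller. The repeated use of Hadamard's inequality below is in the spirit of Wilkinson's bound on element growth under complete pivoting [11].

In this section, $U^k$ is correct. In the next two lemmas, $\nu$ is $2k$-bounded and $\lambda\ge1$.

**Lemma 3.** *For every set $R$ of $r\ge1$ positions,*
$$\prod_{j\in R}\frac{|\nu_j|}{\lambda}\le(2r)^r\prod_{j\notin R}\Bigl(1+\frac{|\nu_j|}{\lambda}\Bigr).\tag{2}$$

**Proof.** Choose $f_1,\dots,f_r\in\mathcal F_k$ that are linearly independent on $R$. Put $a_j=(f_1(j),\dots,f_r(j))^{\mathrm T}$, so that $\|a_j\|_2^2\le r$.

The symmetric matrix $\sum_{j=1}^N\nu_ja_ja_j^{\mathrm T}$ has the entries $(\nu,f_i\circ f_{i'})\in[-1,1]$. Its eigenvalues lie in $[-r,r]$, so it equals $\sum_{i=1}^r\eta_iv_iv_i^{\mathrm T}$ with $|\eta_i|\le1$ and $\|v_i\|_2^2=r$. Thus,
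$$\sum_{j\in R}\frac{\nu_j}{\lambda}a_ja_j^{\mathrm T}=\sum_{i=1}^r\frac{\eta_i}{\lambda}v_iv_i^{\mathrm T}-\sum_{j\notin R}\frac{\nu_j}{\lambda}a_ja_j^{\mathrm T}.$$

The determinant of the left-hand side is $\prod_{j\in R}(\nu_j/\lambda)$ times the square of a nonzero integer. By the Cauchy–Binet formula, the determinant of the right-hand side is a sum over all choices of $r$ summands. Each choice contributes the product of its coefficients times a squared determinant, which is at most $r^r$ by Hadamard's inequality. The sum of the absolute values of these products is at most $2^r\prod_{j\notin R}(1+|\nu_j|/\lambda)$. ∎

Define
$$V(\lambda)=\sum_{j=1}^N\log\Bigl(1+\frac{|\nu_j|}{\lambda}\Bigr).$$

**Lemma 4.** *If $P\ge2$ and $V(\lambda)\le P$, then*
$$V(4\sqrt P\,\lambda)\le P\Bigl(\frac12+\frac3{\log P}\Bigr).$$

**Proof.** Put $\mu=4\sqrt P$, $y_j=|\nu_j|/\lambda$, and $R=\{j:y_j\ge\mu\}$. Then $r=|R|\le P$.

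Suppose that $r\ge1$. Multiplying (2) by $\prod_{R}y_j\le\prod_{R}(1+y_j)$ gives $2\sum_R\log y_j\le r\log(2r)+P$. Consequently,
$$\sum_{j\in R}\log\Bigl(1+\frac{y_j}\mu\Bigr)\le\sum_{j\in R}\log\frac{2y_j}\mu\le\frac P2+r\log\frac{2\sqrt{2r}}\mu\le\frac P2.$$

For $j\notin R$, concavity gives $\log(1+y_j)\ge(y_j/\mu)\log(1+\mu)$. Hence
$$\log\Bigl(1+\frac{y_j}\mu\Bigr)\le\frac{y_j}{\mu\ln2}\le\frac3{\log P}\log(1+y_j).$$
These terms contribute at most $3P/\log P$ in total. ∎

**Theorem 2.** *If $U^k$ is correct, then*
$$\log W_{2k}(Z)\le\tfrac14\log^2N+O(\log N\log\log N),\qquad N=ql.$$
*The implied constant is absolute. In particular, the bound does not depend on $k$ or on the size of the training sample.*

**Proof.** Let $\nu$ be $2k$-bounded. Inequality (2) with $\lambda=1$ and $R=\{j:|\nu_j|\ge1\}$ gives $V(1)\le N\log(8N)$. This is also true if $R$ is empty.

Put $\lambda_0=1$ and $x_0=\log(N\log(8N))$. As long as $x_i\ge18$, put
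$$\lambda_{i+1}=2^{x_i/2+2}\lambda_i,\qquad x_{i+1}=x_i-1+9/x_i.$$
Since $\log(1/2+3/x)\le-1+9/x$, Lemma 4 shows by induction that $V(\lambda_i)\le2^{x_i}$.

Let $\psi(x)=x^2/4+14x$. The decrement $\delta=1-9/x_i$ lies in $[1/2,1]$, and
$$\psi(x_i)-\psi(x_{i+1})=\frac{x_i}2-\frac92-\frac{\delta^2}4+14\delta\ge\frac{x_i}2+2=\log\frac{\lambda_{i+1}}{\lambda_i}.$$
The process therefore ends at a value $\lambda$ with $\log\lambda\le\psi(x_0)$ and $V(\lambda)=O(1)$. Hence $\|\nu\|_1=O(N\lambda)$. It remains to use $x_0=\log N+O(\log\log N)$ and Lemma 1. ∎

**Remark 2.** The proofs of Lemma 1 and Theorems 1 and 2 apply to any family of binary vectors in place of the labeling matrices. In particular, they remain valid for overlapping classes.

Theorem 2 yields an explicit correct algorithm with short coefficients. (Correct polynomials built from matrices of coincidences, such as the matrix $G$ below, were studied by D'yakonov [12].) For each training object, exactly one of its matrices (1) has a 1 in a given position $j$. Let $B_j$ be the sum of these $m$ labeling operators.

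**Corollary 1.** *If $U^k$ is correct, then every classification of the test sample is realized with unit gap by an operator $\sum_{j=1}^Nz_jB_j^{2k}$, where the $z_j$ are integers with at most*
$$\tfrac12\log^2N+2k\log m+O(\log N\log\log N)$$
*binary digits. They are found by solving one $N\times N$ linear system and rounding.*

**Proof.** Let $G=\sum ff^{\mathrm T}$, where $f$ runs over the labeling matrices of all training objects. The $j$th column of $G$ is the estimation matrix of $B_j$. The entrywise power $G^{\circ2k}$ is the analogous sum over the products of all $2k$-tuples, and its entries are at most $m^{2k}$.

Put $W=W_{2k}(Z)$. By Lemma 1, for every $\nu$ there is an $f\in\mathcal F_{2k}$ with $|(\nu,f)|\ge\|\nu\|_1/W\ge\|\nu\|_2/W$. Hence
$$\lambda_{\min}(G^{\circ2k})\ge W^{-2}.\tag{3}$$

Let $\Gamma$ be the binary matrix of the classification, and solve $G^{\circ2k}x=\Gamma$. Then $\|x\|_2\le W^2\sqrt N$. Put $T=2Nm^{2k}$, and let $z_j$ be the integer nearest to $Tx_j$. The entries of $G^{\circ2k}z$ differ from those of $T\Gamma$ by at most $T/4$, so the gap is at least $T/2\ge1$. Theorem 2 gives the bound on the $z_j$. ∎

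## 4. SHARPNESS OF THE ESTIMATES

We first reduce lower bounds to a question about Boolean points.

**Definition 3.** A *$(k,d,\varepsilon)$-system of size $q$* is a set of $q$ binary vectors $u$ with real numbers $\nu(u)$ such that

1. every function on the set is a polynomial of degree at most $k$ in the coordinates;
2. $\sum_u|\nu(u)|=1$;
3. $|\sum_u\nu(u)f(u)|\le\varepsilon$ for every monomial $f$ of degree at most $d$, including $f=1$.

The size can always be increased by adding a unit vector on a new coordinate, with $\nu=0$.

**Lemma 5.** (a) *The Cartesian product of a $(k_1,d_1,\varepsilon_1)$-system and a $(k_2,d_2,\varepsilon_2)$-system, with the numbers $\nu$ multiplied, is a $(k_1+k_2,\ d_1+d_2+1,\ \max(\varepsilon_1,\varepsilon_2))$-system.*

(b) *Suppose that a $(k,d,\varepsilon)$-system of size $q$ exists. Then, for every $l\ge2$, there is a regular problem with $q$ test objects and $l$ nonoverlapping classes in which $U^k$ is correct, but some classification cannot be realized with unit gap in degree $d$ with weight less than $2^{-d}/\varepsilon$.*

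**Proof.** (a) Interpolating polynomials are multiplied. A monomial of degree at most $d_1+d_2+1$ has degree at most $d_i$ in the coordinates of the $i$th system for some $i$. The sum in Definition 3 then splits into two factors, of absolute values at most $\varepsilon_i$ and at most 1.

(b) Take the vectors $u$ as test objects. For every coordinate $x$ and every class, introduce a training object of that class at distance $1+u_x$ from $u$. Let all other distances between distinct objects be 1. This is a metric, and we use it as the only feature. The problem is regular.

The indicators $\chi$ in (1) are $u_x$ and $1-u_x$, and they are available for every class. Hence $U^k$ is correct. Every member of $\mathcal F_d$ has the form $f\alpha^{\mathrm T}$, where $\alpha\in\{0,1\}^l$ and $f$ is a product of at most $d$ such indicators. Expanding the product gives $|\sum\nu(u)f(u)|\le2^d\varepsilon$.

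Assign $u$ to $K_1$ if $\nu(u)\ge0$, and to $K_2$ otherwise. If a polynomial of weight $W$ with the matrix $\Gamma$ realizes this classification with unit gap, then
$$1\le\sum_u\nu(u)(\Gamma_{u1}-\Gamma_{u2})\le2^d\varepsilon W.\qquad∎$$

The main construction is the following.

**Theorem 3.** *For all sufficiently large $q$, there are linearly independent vectors $u_1,\dots,u_q\in\{0,1\}^q$ and numbers $\nu_i$ with $\sum|\nu_i|=1$ such that all entries of $\sum\nu_iu_iu_i^{\mathrm T}$ have absolute value at most $\varepsilon$, where*
$$\log(1/\varepsilon)\ge\tfrac14\log^2q-O(\log^{3/2}q\,\log\log q).$$

We will start from one vector with a huge coefficient and repeatedly cancel the current matrix by new vectors with smaller coefficients. To match Lemma 4, a reduction by the square root of the current number of vectors may only double that number.

Let $s$ be a large even integer and $c=2^s$. Since $c$ is a power of 4, the space $\mathbb R^c$ has orthonormal bases $E_0,\dots,E_{c/2}$ such that $|(e,e')|=c^{-1/2}$ whenever $e$ and $e'$ belong to different bases (see [13]). Fix $\omega\in E_0$. Change signs so that $(\omega,e)=c^{-1/2}$ for all $e\in E_t$, $t\ge1$.

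**Definition 4.** An *$(a,t)$-frame* is a matrix $\Phi$ with $c^a$ columns whose rows are indexed by the coordinates of the binary vectors under construction. Each row is either zero or a tensor product $\pm v_1\otimes\dots\otimes v_a$ with $v_i\in E_0\cup\dots\cup E_t$. For $a=0$, the nonzero rows are the scalars $\pm1$. The *support* of $\Phi$ is the set of indices of its nonzero rows. The frame obtained by replacing every nonzero row with $\omega^{\otimes a}$ is denoted by $\bar\Phi$.

For any matrix $F$, write $G(F)=FF^{\mathrm T}$. An *$(a,t)$-term* is a matrix $\theta G(\Phi)$, where $\Phi$ is an $(a,t)$-frame and $\theta$ is called the coefficient. Its entries are at most $|\theta|$ in absolute value. Tensoring all rows with $\omega$ shows that an $(a,t)$-term is also an $(a+1,t)$-term with the same coefficient. We will use the identity
$$\Phi\Psi^{\mathrm T}+\Psi\Phi^{\mathrm T}=\tfrac12G(\Phi+\Psi)-\tfrac12G(\Phi-\Psi).\tag{4}$$

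The next lemma merges many terms into a few wider ones.

**Lemma 6.** *Let disjoint sets of coordinates (blocks) be the vertices of a rooted tree with at most $h$ levels and at most $c^g$ vertices on each level. Let every block $X$ carry two $(a,t)$-frames $\Phi_X^0,\Phi_X^1$ supported in $X$. Let $H$ be a linear combination, with coefficients at most $T$ in absolute value, of the matrices $G(\Phi_X^\alpha)$ and*
$$\Phi_X^\alpha(\Phi_Y^\beta)^{\mathrm T}+\Phi_Y^\beta(\Phi_X^\alpha)^{\mathrm T},\qquad X\text{ a proper ancestor of }Y.\tag{5}$$
*Then $H$ is a sum of $O(h^2\log(2+T))$ $(a+g,t)$-terms with coefficients at most $T$ in absolute value and a matrix with entries in $[-4,4]$.*

**Proof.** Round the coefficients toward zero to integers. This changes each entry by at most 4. Write the rounded coefficients in binary notation. On each level, assign distinct vectors $w_X$ of the product basis $E_0^{\otimes g}$ to the blocks.

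Fix two levels $i<j$, the indices $\alpha$ and $\beta$, and a signed power of two $\theta$. Let $\Phi$ have the rows of $\Phi_X^\alpha$, tensored with $w_X$, on every block $X$ of level $i$. A block $Y$ of level $j$ has a unique ancestor $X$ on level $i$. If $\theta$ occurs in the coefficient of (5) for this pair, let $\Psi$ have the rows of $\Phi_Y^\beta$, tensored with $w_X$, on $Y$. All other rows of $\Phi$ and $\Psi$ are zero.

The $w_X$ are orthonormal. Hence $\theta(\Phi\Psi^{\mathrm T}+\Psi\Phi^{\mathrm T})$ is exactly the part of the sum corresponding to $(i,j,\alpha,\beta,\theta)$. By (4), it is a sum of two terms. The matrices $G(\Phi_X^\alpha)$ are treated in the same way, with one term for each $(i,\alpha,\theta)$. ∎

We maintain a list of binary vectors with coefficients, and the matrix $\sum\nu_iu_iu_i^{\mathrm T}$ of this list. Each appended vector will bring one new coordinate, on which it equals 1 and all earlier vectors equal 0. Thus the list is always linearly independent, and the number of coordinates equals the number of vectors.

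**Lemma 7.** *Let $s$ be sufficiently large, $24\le a<s$, and $t\le3s^2$. Suppose that an $(a,t)$-term with coefficient $\theta$, $|\theta|\le2^{s^4}$, is a summand of the matrix of the list. By appending at most $s^{O(1)}c^{a+1}$ vectors, one can replace this summand with the sum of a matrix whose entries are at most $s^{O(1)}$ in absolute value and at most $s^{O(1)}$ $(a+1,t+3s)$-terms whose coefficients are at most*
$$|\theta|\,(4c^{-a/2})^s\tag{6}$$
*in absolute value. All implied constants are absolute.*

**Proof.** The proof has four steps. All the bases used exist, since $3s^2+3s\le c/2$.

**Step 1. Appending a batch.** Let $\Phi$ be an $(a,t)$-frame. Put $b=c^a$ and $M=\sqrt b/2$, and let $e_1,\dots,e_b$ be the product basis $E_{t+1}^{\otimes a}$. On the support of $\Phi$, the entries of $M\Phi e_j$ are $\pm1/2$ and those of $M\bar\Phi e_j$ are $1/2$. Therefore, $Fe_j$ is a binary vector for each of the matrices
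$$F_+=M\bar\Phi+M\Phi,\qquad F_-=M\bar\Phi-M\Phi,\qquad F_0=2M\bar\Phi.$$

Take a block of $b$ new coordinates. Let $\Psi$ be the $(a,t+1)$-frame with the rows $e_1,\dots,e_b$ on this block. Then $\Psi e_j$ is the $j$th unit vector of the block. We may thus append the *batch* of $b$ binary vectors $(F+\Psi)e_j$ with a common coefficient $\gamma$. This adds $\gamma G(F+\Psi)$ to the matrix of the list.

**Step 2. Two ways to cancel a term $\theta G(\Phi)$.** The *slow move* uses the identity
$$G(\Phi)=\frac{G(F_+)+G(F_-)}{2M^2}-\frac{G(F_0)}{4M^2}.$$
Append three batches, on three new blocks, with the coefficients that cancel these three summands of $\theta G(\Phi)$. Each batch leaves a multiple of $G(\Psi)+F\Psi^{\mathrm T}+\Psi F^{\mathrm T}$. By (4), the original term is replaced with at most 13 $(a,t+1)$-terms, whose frames have the form $\Psi$, $\Phi\pm\Psi$, or $\bar\Phi\pm\Psi$. For $M\ge3$, the sum of the absolute values of their coefficients is at most
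$$|\theta|\,\frac{5(1+2M)}{4M^2}\le\frac{3|\theta|}M.$$

The *fast move* appends a single batch, with $F=F_+$ and $\gamma=-\theta/(M^2-1)$. Let $p$ be the indicator of the support of $\Phi$, and put $y=(M\Phi+\Psi)\omega^{\otimes a}$. Since $\bar\Phi=p(\omega^{\otimes a})^{\mathrm T}$, we have
$$G(F_++\Psi)=G(M\Phi+\Psi)+R,\qquad R=M^2pp^{\mathrm T}+M(py^{\mathrm T}+yp^{\mathrm T}).$$
Direct expansion gives
$$G(M\Phi+\Psi)=(M^2-1)G(\Phi)+\frac{M+1}2G(\Phi+\Psi)-\frac{M-1}2G(\Phi-\Psi).$$
Hence the original term is replaced with
$$-\frac\theta{2(M-1)}G(\Phi+\Psi)+\frac\theta{2(M+1)}G(\Phi-\Psi)+\gamma R.$$
There are only two new terms, and the sum of the absolute values of their coefficients is at most $2|\theta|/M$. The entries of $y$ are at most $M$ in absolute value, so those of the *remainder* $\gamma R$ are at most $4|\theta|$.

**Step 3. The main part.** Apply the fast move to the given term, then to both resulting terms, and so on for $s$ generations. This appends fewer than $2^sc^a=c^{a+1}$ vectors.

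Arrange the blocks in a tree. Its root is the support of the given frame $\Phi$. The block of the first move is attached to the root. The block of each later move is attached to the block of the move that produced the term being cancelled. The tree has $s+1$ levels and at most $c$ vertices on each level.

Each final frame has the form $\Phi+\sum\pm\Psi_X$, where the sum is taken along a path from the root. The sum of the absolute values of the final coefficients is at most $|\theta|(2/M)^s$, which equals (6). Expand these terms block by block and apply Lemma 6 with $g=1$. We obtain $s^{O(1)}$ $(a+1,t+s)$-terms with coefficients bounded by (6), and a matrix with entries in $[-4,4]$.

**Step 4. The remainders.** Let $H$ be the sum of the remainders of Step 3. Its entries are at most $4|\theta|\sum_{i\ge0}(2/M)^i\le8|\theta|$ in absolute value.

The entries of $\Phi\omega^{\otimes a}$ belong to $\{0\}\cup\{\pm c^{-i/2}:0\le i\le a\}$. Split the root block into at most $2a+3$ blocks on which this vector is constant, and replace the root by a path consisting of these blocks. For every move, the vectors $p$ and $y$ are now constant on each block and are supported on one path from the root.

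Thus Lemma 6 applies to $H$ with $(0,0)$-frames, namely the indicators of the blocks, and with $g=1$. Up to a matrix with entries in $[-4,4]$, the matrix $H$ is a sum of $s^{O(1)}$ $(1,0)$-terms with coefficients at most $8|\theta|$ in absolute value.

Regard each of these as an $(a',0)$-term, where $a'=\lceil a/2\rceil$. Apply $3s$ generations of slow moves to it, with $a'$ in place of $a$. This uses at most $13^{3s}\le c^{12}$ batches, and hence at most $c^{a'+12}\le c^{a+1}$ vectors. The sum of the absolute values of the final coefficients is at most
$$8|\theta|\,(6c^{-a'/2})^{3s}\le8|\theta|\,(216\,c^{-3a/4})^s\le|\theta|\,(4c^{-a/2})^s.$$

The blocks again form a tree, now with $3s+1$ levels and at most $c^{12}$ vertices on each level. Every final frame is supported on one path from the root. On a block $X$, it equals $0$, $\pm\Phi_X$, or $\bar\Phi_X$, where $\Phi_X$ is the frame with which $X$ entered the tree. Lemma 6 with $g=12$ gives $s^{O(1)}$ $(a'+12,3s)$-terms with coefficients bounded by (6), and a matrix with entries in $[-4,4]$. These terms are also $(a+1,t+3s)$-terms.

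Adding up the contributions of Steps 3 and 4 proves the lemma. ∎

**Proof of Theorem 3.** Start with a single unit vector with the coefficient
$$T=\prod_{a=24}^{s-1}(c^{a/2}/4)^s,\qquad\log T=s^4/4-O(s^3).$$
The matrix of this list is a $(24,0)$-term with coefficient $T$. For $a=24,\dots,s-1$ in turn, apply Lemma 7 to all current terms.

Each round multiplies the number of terms by at most $s^{O(1)}$. At the end, there are at most $s^{O(s)}$ terms, with coefficients at most 1 in absolute value. The entries of the accumulated error matrix are at most $s^{O(s)}$ in absolute value. Hence the same is true for the matrix of the list. The number of vectors is at most $s^{O(s)}c^s=2^{s^2+O(s\log s)}$.

Divide all coefficients by $\sum|\nu_i|\ge T$. This gives $\log(1/\varepsilon)\ge s^4/4-O(s^3)$. For a given $q$, we can choose an even $s$ with $s^2=\log q-O(\sqrt{\log q}\,\log\log q)$ for which the list has at most $q$ vectors. Complete it with new unit vectors having zero coefficients. ∎

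**Theorem 4.** *Let $k\ge1$ and $l\ge2$ be fixed, and let $q\to\infty$. Then*
$$\log W_{k,2k-1}(q,l)=\Theta(q^{1/k}\log q),\tag{7}$$
$$\log W_{k,2k}(q,l)=\bigl(\tfrac14+o(1)\bigr)\log^2q.\tag{8}$$
*Moreover, $\log W_{k,d}(q,l)=\Theta(\log^2q)$ for $2k\le d<3k$. All the lower bounds already hold for the weight needed to realize a single classification with unit gap.*

**Proof.** The upper bounds follow from Theorems 1 and 2, since $W_d(Z)$ does not increase with $d$.

For the lower bounds we use two kinds of systems. Alon and Vu [6] proved that there are nonsingular binary $p\times p$ matrices $A$ whose inverses have an entry of absolute value $p^{(1/2+o(1))p}$. Take the columns of $A$ as the vectors, and the column of $A^{-1}$ containing that entry as the numbers $\nu$. Add the zero vector, with the number that makes $\sum\nu=0$, and normalize. The vectors are affinely independent. We obtain a *linear system* of size $p+1$ with the parameters
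$$\bigl(1,\ 1,\ p^{-(1/2-o(1))p}\bigr).$$
In the same way, adding the zero vector in Theorem 3 gives a *quadratic system* of size $p+1$ with the parameters
$$\bigl(1,\ 2,\ 2^{-(1/4-o(1))\log^2p}\bigr).$$
Here, the sums for the monomials of degree one are the diagonal entries of $\sum\nu_iu_iu_i^{\mathrm T}$.

Now apply Lemma 5(a).

**Case 1:** $d=2k-1$. Multiply $k$ linear systems of size $\lfloor q^{1/k}\rfloor$. The result is a $(k,2k-1,\varepsilon)$-system with $\log(1/\varepsilon)\ge(\frac1{2k}-o(1))q^{1/k}\log q$.

**Case 2:** $d=2k$. Multiply $k-1$ linear systems of size $r=\lceil\log^2q\rceil$ and one quadratic system of size $\lfloor q/r^{k-1}\rfloor=q^{1-o(1)}$. For large $q$, the linear factors have $\log(1/\varepsilon)\ge\log^2q$. The result is a $(k,2k,\varepsilon)$-system with $\log(1/\varepsilon)\ge(\frac14-o(1))\log^2q$.

**Case 3:** $2k<d<3k$. Multiply $k$ quadratic systems of size $\lfloor q^{1/k}\rfloor$. The result is a $(k,3k-1,\varepsilon)$-system with $\log(1/\varepsilon)\ge(\frac1{4k^2}-o(1))\log^2q$.

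In each case, increase the size to $q$ and apply Lemma 5(b). ∎

The case $k=1$ can be stated purely in terms of matrices. By [6], the Gram matrix of $q$ linearly independent binary vectors can have an eigenvalue as small as $q^{-(1+o(1))q}$.

**Corollary 2.** *The minimum of $\lambda_{\min}(G\circ G)$ over the Gram matrices $G$ of $q$ linearly independent binary vectors, of any length, is $q^{-(1/2+o(1))\log q}$.*

**Proof.** Write the vectors as the columns of a matrix. Its rows are binary and span $\mathbb Q^q$. By Remark 2, Theorem 2 and inequality (3) apply to these rows with $k=1$, which gives the lower bound.

For the vectors of Theorem 3, the number $\nu^{\mathrm T}(G\circ G)\nu$ is the sum of the squares of the entries of $\sum\nu_iu_iu_i^{\mathrm T}$. It is thus at most $q^2\varepsilon^2$, while $\|\nu\|_2^2\ge1/q$. This gives the upper bound. ∎

## 5. CONCLUSIONS

Correctness of the closure of degree $k$ is a purely algebraic property, but it has a quantitative consequence. In degree $2k$, every classification is realized by an explicit polynomial whose coefficients have $O(\log^2(ql)+k\log m)$ binary digits. For fixed $k$ and $l$, neither the factor 2 in the degree nor the constant $1/4$ in the bound on the weight can be improved.

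Two questions remain open. The first is whether Theorem 1 is sharp for $k<d<2k-1$. The second is whether some larger constant multiple of the degree of correctness always gives polynomial weight. By Theorem 4, such a multiple would have to be at least 3.

## REFERENCES

1. Yu. I. Zhuravlev, "An Algebraic Approach to Recognition and Classification Problems," in *Problems of Cybernetics*, No. 33 (Nauka, Moscow, 1978), pp. 5–68.
2. A. G. D'yakonov, "Algebra over Estimation Algorithms: The Minimal Degree of Correct Algorithms," Zh. Vychisl. Mat. Mat. Fiz. **45**, 1134–1145 (2005).
3. A. G. D'yakonov, *Algebras over Estimation Algorithms* (Mosk. Gos. Univ., Moscow, 2006) [in Russian].
4. Yu. V. Maksimov, "Correct Algebras over Estimation Algorithms in the Set of Regular Recognition Problems with Nonoverlapping Classes," Comput. Math. Math. Phys. **49**, 1264–1275 (2009).
5. J. Håstad, "On the Size of Weights for Threshold Gates," SIAM J. Discrete Math. **7**, 484–492 (1994).
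6. N. Alon and V. H. Vu, "Anti-Hadamard Matrices, Coin Weighing, Threshold Gates, and Indecomposable Hypergraphs," J. Combin. Theory Ser. A **79**, 133–160 (1997).
7. A. Wigderson and A. Yehudayoff, "Population Recovery and Partial Identification," Mach. Learn. **102**, 29–56 (2016).
8. X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer, "Simplifying Inclusion–Exclusion Formulas," Combin. Probab. Comput. **24**, 438–456 (2015).
9. S. Lovett and J. Zhang, "Improved Noisy Population Recovery, and Reverse Bonami–Beckner Inequality for Sparse Functions," in *Proc. 47th ACM Symposium on Theory of Computing* (2015), pp. 137–142.
10. L. H. Loomis and H. Whitney, "An Inequality Related to the Isoperimetric Inequality," Bull. Amer. Math. Soc. **55**, 961–962 (1949).
11. J. H. Wilkinson, "Error Analysis of Direct Methods of Matrix Inversion," J. ACM **8**, 281–330 (1961).
12. A. G. D'yakonov, "Theory of Equivalence Systems for Describing Algebraic Closures of a Generalized Estimation Model. II," Comput. Math. Math. Phys. **51**, 490–504 (2011).
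13. A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock Codes, Orthogonal Spreads, and Extremal Euclidean Line-Sets," Proc. London Math. Soc. (3) **75**, 436–480 (1997).
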